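# Most vital edges for the assignment problem with metric costs: hardness, a constant ratio, and an approximation scheme in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In $k$ Most Vital Edges Assignment, one removes $k<n$ edges from a complete bipartite graph with $n$ vertices on each side, so as to make the cheapest remaining assignment as expensive as possible. For arbitrary nonnegative costs, no finite approximation ratio is possible unless P = NP. We ask what happens when the costs are distances. For metric costs, we give a polynomial-time $(5+\epsilon)$-approximation and prove that ratio $2-\epsilon$ is NP-hard, even with costs in $\{0,1,2\}$. Our main result is a polynomial-time approximation scheme for points in the Euclidean plane, where we show that the problem is still NP-hard. In every fixed higher dimension, the scheme runs in quasi-polynomial time. All these algorithms are deterministic and remove at most $k$ edges.

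**Keywords:** most vital edges, assignment problem, interdiction, metric costs, approximation scheme.

## 1 Introduction

When vehicles are assigned to customers, or crews to sites, the cost of a pair is usually a distance. Some pairs may turn out to be unavailable, and a planner wants to know which $k$ of them would do the most harm. This is the *$k$ most vital edges* problem for assignment. Its *blocker* version asks for the fewest pairs whose loss raises the cost to a given threshold.

Bazgan, Toubaline and Vanderpooten [4] studied both problems on complete bipartite graphs. They proved that the first is NP-hard to approximate within $2-\epsilon$, solved it in time $O(n^{k+2})$, and asked for approximation algorithms. Pan and Schild [14] proved strong NP-hardness for a version with removal prices on planar bipartite graphs, and also listed approximation as open. For arbitrary nonnegative costs the answer is negative. It is NP-complete to decide whether removing $k$ edges can destroy all perfect matchings of a bipartite graph [9]. Giving cost 0 to its edges and cost 1 to its non-edges shows that it is NP-hard to decide whether our optimum is positive.

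Positive results are known for related problems. Interdiction of a *maximum* weight matching admits constant ratios [17, 8] and a pseudo-polynomial approximation scheme on planar graphs [14]. These do not transfer, since complementing the weights does not preserve ratios. The general method of [6] also concerns maximization, and it may exceed the budget. For minimum spanning trees, a constant ratio was obtained in [18], and ratio $2+\epsilon$ in [10]. We know of no previous approximation guarantee for the most vital edges of a minimum cost assignment, and of no study of metric or geometric costs.

Our starting point is Lemma 1 of [4]: an assignment survives the removal of any $n-1$ edges. We ask how far the surviving assignment has to move when costs are distances. The answer is that the damage can be repaired near the removed edges. This leads to the following results.

| Costs | Lower bound (unless P = NP) | Algorithm, for fixed $\epsilon>0$ |
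|---|---|---|
| metric | no ratio $2-\epsilon$ | ratio $5+\epsilon$, polynomial time |
| Euclidean plane | NP-hard, no FPTAS | ratio $1+\epsilon$, polynomial time |
| Euclidean $\mathbb R^D$, fixed $D\ge3$ | as in the plane | ratio $1+\epsilon$, time $2^{O((\log n)^{D-1})}$ |

The scheme uses Arora's shifted dissection with portals [1], but its usual analysis does not suffice for a max–min problem. A random dissection distorts any *fixed* assignment only slightly, whereas removed edges chosen *after* the dissection can exploit the distortion. We therefore dualize the inner problem, as is standard in interdiction [16], and run the dynamic program over dual solutions. The key fact is that some optimal dual solution is a Lipschitz function plus a correction whose total size is at most a constant times the optimum.

Section 2 contains the repair lemma and this decomposition. Section 3 proves the lower bounds, Section 4 treats general metrics, and Section 5 presents the scheme. Section 6 concludes.

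## 2 Basic concepts and preliminary results

Let $G=(V,E)$ be a complete bipartite graph with $V=V_1\cup V_2$ and $|V_1|=|V_2|=n$. Vertices of $V_1$ are *rows* and vertices of $V_2$ are *columns*. An edge is written $(u,v)$ with $u$ a row, and an *assignment* is a perfect matching. Each vertex is placed at a point of a metric space with distance $d$, and several vertices may share a point. Edge $(u,v)$ costs $d(u,v)$.

For $S\subseteq E$, let $f(S)$ be the minimum cost of an assignment in $G-S$, and let $\deg_S(x)$ be the number of edges of $S$ at $x$. Removing an edge does not change the other costs. We fix a minimum cost assignment $a^*$ of $G$.

**Metric $k$ Most Vital Edges Assignment**
**Input:** A graph $G$ as above and an integer $k$ with $1\le k\le n-1$.
**Output:** A set $S\subseteq E$ with $|S|\le k$ that maximizes $f(S)$.

We denote the optimum by $opt$. Since $f$ is monotone, requiring $|S|=k$ gives the same problem. A solution has *ratio* $\rho$ if $f(S)\ge opt/\rho$.

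Put $s(x)=1$ for rows and $s(x)=-1$ for columns. A *potential* is a function $p:V\to\mathbb R$, and its value is $val(p)=\sum_x s(x)p(x)$. It *violates* $(u,v)$ if $p(u)-p(v)>d(u,v)$. Summing over an assignment gives

$$f(S)\ge val(p)\quad\text{whenever $S$ contains all edges violated by $p$.}\tag{1}$$

In particular, $val(\varphi)\le f(\emptyset)$ for every 1-Lipschitz function $\varphi$.

For $0\le t\le k$, let $r_x(t)$ be the $(t+1)$-st smallest cost of an edge at $x$. For $i=1,2$, define

$$\sigma_i=\max\Big\{\sum_{x\in V_i}r_x(t_x):\ t_x\in\mathbb Z_{\ge0},\ \sum_{x\in V_i}t_x\le k\Big\}.$$

Take a maximizer and remove the $t_x$ cheapest edges at every $x\in V_i$. This gives a feasible set $S_i$ with

$$opt\ge f(S_i)\ge\max\{f(\emptyset),\sigma_i\}.\tag{2}$$

The usual knapsack recursion computes $\sigma_i$ and $S_i$ in time $O(n^3)$.

**Lemma 1** *Numbers in $[0,k]$ with sum at most $2k$ can be split into three groups, each of sum at most $k$. If the sum is at most $3k/2$, two groups suffice.*

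**Proof:** Take a split with the least number $g$ of groups. Any two groups have joint sum above $k$. So if $g\ge2$, the total exceeds $gk/2$. □

The next lemma is where the completeness of $G$ is used.

**Lemma 2** *Let $a$ be an assignment of $G$, let $S\subseteq E$ and let $(u,v)\in S$. Put $t=\deg_S(u)+\deg_S(v)$, decreased by one if $(u,v)\in a$, and suppose that $t\le k$. For each $x\in\{u,v\}$ there is an edge $(u',v')\in a$ such that $(u,v'),(u',v)\notin S$ and*

$$d(u,v')+d(u',v)-d(u',v')\le d(u,v)+2r_x(t).$$

**Proof:** Call $(u',v')\in a$ bad if $(u,v')\in S$ or $(u',v)\in S$. At most $t$ edges are bad, since $(u,v)$ is bad for both reasons when it lies in $a$. By symmetry, let $x=u$. One of the edges of $a$ covering the $t+1$ columns nearest to $u$ is not bad. For this edge, $d(u,v')\le r_u(t)$ and $d(u',v)\le d(u',v')+d(u,v')+d(u,v)$. □

**Lemma 3** *Let $|S|\le k$. For $(u,v)\in a^*\cap S$, put $t_u=\deg_S(u)+\deg_S(v)-1$. Then $1\le t_u\le k$, $\sum t_u\le2k$, and*

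$$f(S)\le f(\emptyset)+2\sum_{(u,v)\in a^*\cap S}r_u(t_u).$$

*Consequently, $opt\le f(\emptyset)+6\sigma_1$.*

**Proof:** The number $t_u$ counts the edges of $S$ that meet $u$ or $v$, which gives the first two claims.

Start from $a=a^*$. While $a$ contains an edge $(u,v)\in S$, apply Lemma 2 with $x=u$, and replace $(u,v),(u',v')$ by $(u,v'),(u',v)$. No edge of $S$ is ever inserted. Hence every edge treated belongs to $a^*\cap S$, is treated once, and adds at most $2r_u(t_u)$ to the cost. Finally, Lemma 1 gives $\sum r_u(t_u)\le3\sigma_1$. □

We now apply Lemma 2 to dual solutions. Violated pairs are also used to control the $L_1$ distance to Lipschitz functions in property testing [5]. Here completeness lets us bound that distance in terms of $opt$.

**Lemma 4** *There are a 1-Lipschitz function $\varphi$ from the whole metric space to $[0,opt]$ and a function $\delta:V\to[-opt,opt]$ such that the potential $\varphi+s\delta$ violates at most $k$ edges, and*

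$$val(\varphi)+\sum_x\delta(x)=opt,\qquad \sum_x|\delta(x)|\le28\,opt.$$

**Proof:** Let $S$ be optimal, and let $a$ be a minimum cost assignment of $G-S$. Form a digraph with an arc $v\to u$ of length $d(u,v)$ for each $(u,v)\notin S$, and an arc $u\to v$ of length $-d(u,v)$ for each $(u,v)\in a$. It has no negative cycle, and its simple paths have length at least $-opt$. Let $p(x)$ be $opt$ plus the minimum length of a possibly empty path ending at $x$. Then $0\le p\le opt$, the potential $p$ violates only edges of $S$, and $p(u)-p(v)=d(u,v)$ on $a$. Thus $val(p)=opt$.

Put $R_x=2r_x(2\deg_S(x))$ if $2\deg_S(x)\le k$, and $R_x=opt$ otherwise. The second case occurs at most once on each side. By Lemma 1 and (2),

$$\sum_xR_x\le6\sigma_1+6\sigma_2+2\,opt\le14\,opt.$$

We claim that every edge satisfies

$$p(u)-p(v)\le d(u,v)+R_u+R_v.\tag{3}$$

Only edges of $S$ need checking. Let $x$ be an end of $(u,v)\in S$ of larger degree in $S$. If $2\deg_S(x)>k$, then $p(u)-p(v)\le opt=R_x$. Otherwise, Lemma 2 provides $(u',v')\in a$ with

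$$\begin{aligned}p(u)-p(v)&=[p(u)-p(v')]+[p(u')-p(v)]-[p(u')-p(v')]\\&\le d(u,v')+d(u',v)-d(u',v')\le d(u,v)+R_x.\end{aligned}$$

This proves (3). Following McShane's extension formula [11], define

$$\varphi(z)=\max\Big\{0,\ \max_{u\in V_1}\big(p(u)-R_u-d(u,z)\big)\Big\},\qquad\delta(x)=s(x)\big(p(x)-\varphi(x)\big).$$

Then $\varphi$ is 1-Lipschitz with values in $[0,opt]$, and $p=\varphi+s\delta$. We have $\delta(x)\le R_x$, for rows by definition and for columns by (3). Also $\sum\delta(x)=opt-val(\varphi)\ge0$. Therefore $\sum|\delta(x)|\le2\sum R_x\le28\,opt$. □

## 3 Complexity

The reduction of [4] uses expensive dummy edges, which break the triangle inequality. We reduce instead from independent set, with one construction for both lower bounds.

Let $X$ be a finite set of points at pairwise distance at least 1. Suppose that each $x\in X$ has a *depot*: a point at distance exactly 1 from $x$ and at least 1 from all of $X$. For each $x$, place a row $u_x$ and a column $v_x$ at $x$, and place $k+1$ further rows and $k+1$ further columns at its depot. These vertices are private to $x$, even if depots coincide. Let $H$ be the graph on $X$ joining points at distance less than 2, and let $\alpha(H)$ be its independence number.

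For a set $S$ of at most $k$ edges, put $A=\{x:(u_x,v_x)\in S\}$. Let $H_S$ be the graph on $A$ formed by the edges $xy$ of $H[A]$ for which neither $(u_x,v_y)$ nor $(u_y,v_x)$ lies in $S$.

**Lemma 5** *(i) If $\alpha(H)\ge k$, then $opt\ge2k$.*

*(ii) For every matching $N$ of $H_S$, we have $f(S)\le2|A|-\sum_{xy\in N}(4-2d(x,y))$.*

**Proof:** (i) Let $I$ be an independent set of size $k$. Put $p(u_x)=1$ and $p(v_x)=-1$ for $x\in I$, and $p=0$ elsewhere. Only the $k$ edges $(u_x,v_x)$ with $x\in I$ are violated, so (1) applies.

(ii) Use $(u_x,v_x)$ for $x\notin A$, and use $(u_x,v_y),(u_y,v_x)$ for $xy\in N$. The depot vertices of these points can be matched at cost 0 by [4, Lemma 1]. For every other $x\in A$, match $u_x$ and $v_x$ to depot vertices by edges outside $S$, at total cost 2. This leaves $k$ rows and $k$ columns at the depot, with at most $k-1$ removed edges between them. They too can be matched at cost 0. □

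**Theorem 1** *For every $\epsilon>0$, Metric $k$ Most Vital Edges Assignment is NP-hard to approximate within $2-\epsilon$, even with costs in $\{0,1,2\}$.*

**Proof:** For every fixed $\gamma>0$, given a graph $H$ and an integer $k$, it is NP-hard to distinguish $\alpha(H)\ge k$ from $\alpha(H)\le\gamma k$ [2]. Take $X=V(H)$, with distance 1 between adjacent vertices and 2 between nonadjacent ones. Add one depot point at distance 1 from all of $X$. This is a metric. In the first case, $opt\ge2k$.

In the second case, let $|S|\le k$. Take a maximal matching $N$ of $H_S$, and let $I$ be the set of vertices of $A$ that it misses. No edge of $H[I]$ is in $H_S$, so $H[I]$ has at most $k$ edges. Turán's theorem gives

$$\gamma k\ge\frac{|I|^2}{2k+|I|}\ge\frac{|I|^2}{3k}.$$

By Lemma 5(ii), $f(S)\le2|A|-2|N|=|A|+|I|\le(1+\sqrt{3\gamma})k$. Taking $\gamma$ small proves the theorem. □

**Theorem 2** *The problem is NP-hard for points of the Euclidean plane with polynomially bounded integer coordinates. It has no fully polynomial-time approximation scheme (FPTAS) there unless P = NP.*

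**Proof:** Independent set is NP-hard on cubic planar graphs [13]. As in the reduction for unit disk graphs [7], we draw such a graph $Q$ in a grid of polynomial size, with its edges as internally disjoint grid paths [15]. Scale the drawing by 20, and let $X$ be the set of its integer points. Modify $X$ as follows.

1. At each bend of an edge, delete the corner point.
2. At each vertex $z$ of $Q$, the edges leave in unit directions $e,-e,e'$ with $e'\perp e$. Move the two points $z\pm e$ to $z\pm e-e'$.
3. If an edge now has an odd number of inner points, take six consecutive points in the middle of one of its scaled grid segments. In local coordinates they are $(0,0),\dots,(5,0)$. Replace the four inner ones by $(1,1),(1,2),(2,3),(3,2),(4,1)$.

Two points are now at distance less than 2 exactly when they are consecutive on an edge. So $H$ is obtained from $Q$ by subdividing each edge an even number of times. Subdividing an edge twice raises $\alpha$ by exactly one. Hence it is NP-hard to decide whether $\alpha(H)\ge k$.

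Since $H$ has maximum degree 3, one of the four integer points at distance 1 from $x$ is outside $X$. We take it as the depot of $x$.

If $\alpha(H)\ge k$, then $opt\ge2k$. Otherwise, let $|S|\le k$. If $|A|<k$, then $f(S)\le2k-2$. If $|A|=k$, then $H_S=H[A]$ has an edge, and $f(S)\le2k-(4-2\sqrt2)<2k-1$. Ratio $1+1/(2k)$ therefore separates the two cases. □

## 4 Approximation for metric costs

By (2) and Lemma 3, the set $S_1$ has ratio 7. The analysis improves when $k$ is large.

**Theorem 3** *For every fixed $\epsilon>0$, Metric $k$ Most Vital Edges Assignment has a polynomial-time $(5+\epsilon)$-approximation.*

**Proof:** Put $\eta=\min\{\epsilon/16,1/6\}$. If $k<4/\eta^3$, use the exact algorithm of [4]. Otherwise, return $S_1$.

Apply Lemma 3 to an optimal set $S$. Regard each $(u,v)\in a^*\cap S$ as an item of size $t_u$ and profit $r_u(t_u)$. Call it large if $t_u>\eta k$. There are fewer than $2/\eta$ large items. An edge of $S$ counts twice in their total size only if it joins the row of one large item to the column of another. Their total size is therefore at most $k+4/\eta^2\le(1+\eta)k$. By Lemma 1, they fit in two bins of capacity $k$.

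Add the other items in nonincreasing order of profit per unit size, and stop at the first that fits in neither bin. The packed profit is at most $2\sigma_1$. If some item is left out, both loads exceed $(1-\eta)k$. The items left out then have total size below $2\eta k$, while the packed small items have total size above $(1-3\eta)k\ge k/2$. So the profit left out is at most $4\eta$ times the packed profit. It follows that

$$opt\le f(\emptyset)+4(1+4\eta)\sigma_1\le(5+\epsilon)f(S_1).\qquad\square$$

## 5 An approximation scheme for Euclidean costs

**Theorem 4** *Fix $D\ge2$ and $\epsilon>0$. For points of $\mathbb R^D$ with Euclidean costs, a set of at most $k$ edges with ratio $1+\epsilon$ can be found deterministically in time $2^{O((\log n)^{D-1})}$. In particular, the problem has a polynomial-time approximation scheme in the plane.*

For convenience, we count arithmetic operations on real numbers. With rational input, each geometric test below compares one square root with a rational number. The assignment $a^*$, the bound $B$ and the final values $f(S)$ are needed only up to a factor $1+\epsilon$. So the bit model adds only a polynomial factor.

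We prove ratio $1+O(\epsilon)$, assuming that $1/\epsilon$ is a power of two and is large in terms of $D$. In error estimates, hidden constants depend on $D$ only. In running times they may also depend on $\epsilon$.

The algorithm searches for a discrete version of the pair $(\varphi,\delta)$ of Lemma 4. The function $\varphi$ is represented by *labels* on cell boundaries, and $\delta$ by *bonuses*, one for each vertex and each scale.

### 5.1 The dissection

Let $B=7\max\{f(\emptyset),\sigma_1\}$, so that $opt\le B\le7\,opt$. We may assume $B>0$. Put $h=\epsilon^{-2}$ and $K=2^h$, and rescale the instance so that $B=nK/\epsilon$. Let $L$ be the least positive integer with $\epsilon^2K^L\ge LB$. For fixed $\epsilon$, we have $L=O(\log n)$, and $K^L$ is polynomial in $n$.

For $\theta\in\{0,\dots,h-1\}$ and $0\le j\le L$, define

$$\ell_j=2^\theta K^j,\qquad g_j=\epsilon\ell_j/L,\qquad w_j=\epsilon g_j,\qquad T_j=\epsilon^2\ell_j.$$

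These are the cell side, the margin, the portal spacing and the largest bonus at level $j$. Note that $n\ell_0\le\epsilon B$ and $w_L\ge B$.

Let $\xi$ be a multiple of $g_0$ in $[0,\ell_L)$. Consider the grid of side $\ell_j$ through $(\xi,\dots,\xi)$. Its half-open cubes that contain a vertex are the *cells of level $j$*. The *children* of a cell are the cells of the next lower level inside it, and cells with the same parent are *siblings*. Let $C_j(x)$ be the cell of level $j$ containing $x$, and let $\beta_j(x)$ be the distance from $x$ to its boundary. For $1\le j\le L$, a vertex $x$ is

- *exposed at level $j$* if $\beta_j(x)<g_j$;
- *$j$-safe* if $\beta_i(x)\ge g_i+\epsilon\ell_j$ for all $i$ with $j\le i\le L$.

If $x$ is $j$-safe and $d(x,y)<\epsilon\ell_j$, then $y\in C_j(x)$, and $y$ is exposed at no level $i\ge j$.

Let $a^\circ$ consist of the edges of $a^*$ whose ends are exposed at no level, and let $\Delta$ be the cost of $a^*\setminus a^\circ$.

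The algorithm tries all pairs $(\theta,\xi)$, of which there are polynomially many. In the analysis we choose the pair uniformly at random. The choice of $\theta$ is Baker's shifting idea [3] applied to scales. Points that stay away from the boundaries at all levels are used, for example, in [12].

Fix $\theta$. If $t$ is a multiple of $g_0$, then $\Pr[\beta_j(x)<t]\le2Dt/\ell_j$. Summing over the levels gives

$$\Pr[x\text{ is not $j$-safe}]\le6D\epsilon,\qquad\mathbb E[\Delta]\le4D\epsilon f(\emptyset).\tag{4}$$

### 5.2 Labels

The *portals* of a cell of level $j$ are the points of its boundary in the refined grid of spacing $w_j$. Each cell has its own copies of its portals. We write $x_j$ for the portal at the lowest corner of $C_j(x)$.

A *labeling* $\lambda$ gives each portal of level $j$ a multiple of $w_j$ in $[0,B]$. It is *valid* if

$$|\lambda(\pi)-\lambda(\pi')|\le d(\pi,\pi')+w_j\tag{5}$$

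whenever $\pi$ is a portal of a cell $C$ of level $j$, and $\pi'$ is a portal of $C$, of a sibling of $C$, or of a child of $C$.

**Lemma 6** *For every valid labeling there is a $(1+O(\epsilon))$-Lipschitz function $\psi$ on $V$ with the following property. If $0\le j\le L$ and $x$ is exposed at no level above $j$, then $|\psi(x)-\lambda(x_j)|=O(\ell_j)$.*

**Proof:** If $z$ is not interior to $C_j(x)$, the segment from $x$ to $z$ meets the boundary of that cell. So some portal $\pi$ of $C_j(x)$ satisfies

$$d(x,\pi)+d(\pi,z)\le d(x,z)+2\sqrt D\,w_j.\tag{6}$$

We first show that every portal $\pi$ of $C_j(x)$ satisfies

$$|\lambda(x_0)-\lambda(\pi)|\le d(x,\pi)+e_j,\qquad\text{where }e_j=O(\ell_0+w_j).\tag{7}$$

By (5), we can take $e_0=\sqrt D\,\ell_0+w_0$. For $j>0$, the portal $\pi$ is not interior to $C_{j-1}(x)$. Pass through the portal of $C_{j-1}(x)$ given by (6) with $z=\pi$. Induction and (5) give (7) with $e_j=e_{j-1}+2\sqrt D\,w_{j-1}+w_j$. The increments form a geometric series, which proves the bound on $e_j$.

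Now let $x,y$ lie in different cells of level 0, and let $i$ be the highest level at which their cells differ. For a constant $c$ depending only on $D$,

$$|\lambda(x_0)-\lambda(y_0)|\le d(x,y)+c(\ell_0+w_i).\tag{8}$$

For $i=L$, this follows from $B\le w_L$. Otherwise, $C_i(x)$ and $C_i(y)$ are siblings. Two applications of (6) give portals $\pi,\pi'$ of these cells with $d(x,\pi)+d(\pi,\pi')+d(\pi',y)\le d(x,y)+4\sqrt D\,w_i$. Then (5) and (7) give (8).

Define

$$\psi(x)=\min_{y\in V}\big(\lambda(y_0)+(1+c\epsilon)d(x,y)\big).$$

This function is $(1+c\epsilon)$-Lipschitz, and $\psi(x)\le\lambda(x_0)$. Suppose that $x$ is exposed at no level above $j$. In (8), either $i\le j$ and $w_i\le\ell_j$, or $i>j$ and $w_i=\epsilon g_i\le\epsilon d(x,y)$. Hence $\psi(x)\ge\lambda(x_0)-2c\ell_j$. Finally, (7) gives $|\lambda(x_0)-\lambda(x_j)|=O(\ell_j)$. □

### 5.3 Bonuses and certificates

For each vertex $x$ and each level $1\le j\le L$, we choose a *bonus* $b_j(x)$. It is a multiple of $\ell_{j-1}$ in $[-2T_j,T_j]$, and it may be positive only if $x$ is $j$-safe. There is no condition linking different levels. Put $b(x)=\sum_jb_j(x)$. Since $\epsilon$ is small,

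$$2\sum_{1\le i<j}T_i\le\ell_{j-1}\le T_j.\tag{9}$$

An edge $(u,v)$ is *charged at level $j$* if $C_j(u)=C_j(v)$, at least one of $b_j(u),b_j(v)$ is positive, and

$$\lambda(u_{j-1})-\lambda(v_{j-1})+b_j(u)+b_j(v)>d(u_{j-1},v_{j-1})-\mu\ell_{j-1}.\tag{10}$$

The constant $\mu$ depends only on $D$ and is fixed in the next proof.

A *certificate* is a valid labeling together with bonuses that produce at most $k$ charges in total. An edge counts once for each level at which it is charged. The *score* of the certificate is

$$F=\sum_{(u,v)\in a^\circ}\big(\lambda(u_0)-\lambda(v_0)\big)+\sum_xb(x).$$

The next lemma holds for every certificate, with an error term that does not depend on the certificate. This allows us to optimize after the dissection has been chosen.

**Lemma 7** *Let $S$ be the set of charged edges of a certificate with score $F$. Then $|S|\le k$ and $(1+O(\epsilon))f(S)\ge F-O(\epsilon B+\Delta)$.*

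**Proof:** Take $\psi$ from Lemma 6. We claim that every $(u,v)\notin S$ satisfies

$$\psi(u)-\psi(v)+b(u)+b(v)\le(1+(c+3)\epsilon)\,d(u,v).\tag{11}$$

This is clear if all bonuses of $u$ and $v$ vanish. Otherwise, let $j$ be the highest level at which one of them is nonzero. By (9), $b(u)+b(v)\le b_j(u)+b_j(v)+\ell_{j-1}$. There are three cases.

*Neither bonus of level $j$ is positive.* One of them is at most $-\ell_{j-1}$, so $b(u)+b(v)\le0$.

*One is positive and $d(u,v)\ge\epsilon\ell_j$.* Then $b(u)+b(v)\le3T_j\le3\epsilon d(u,v)$.

*One is positive and $d(u,v)<\epsilon\ell_j$.* The end with a positive bonus is $j$-safe. So $u$ and $v$ share their cell of level $j$, and neither is exposed above level $j-1$. As the edge is not charged, (10) fails. Lemma 6 and the bound $d(x,x_{j-1})\le\sqrt D\,\ell_{j-1}$ give

$$\psi(u)-\psi(v)+b(u)+b(v)\le d(u,v)+(c'-\mu)\ell_{j-1},$$

where $c'$ depends only on $D$. We set $\mu=c'$.

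This proves (11). Thus the potential $(\psi+sb)/(1+(c+3)\epsilon)$ violates only edges of $S$. Evaluate $val(\psi)$ along $a^*$, using Lemma 6 with $j=0$ on $a^\circ$ and the Lipschitz bound on the other edges. We obtain $val(\psi)+\sum_xb(x)\ge F-O(n\ell_0+\Delta)$. The lemma follows from (1). □

**Lemma 8** *One can choose a certificate for each pair $(\theta,\xi)$ so that the expected score is at least $opt-O(\epsilon B)$.*

**Proof:** Take $\varphi$ and $\delta$ from Lemma 4. Label each portal $\pi$ of level $j$ by $\varphi(\pi)$ rounded down to a multiple of $w_j$. This labeling is valid.

Let $j(x)$ be the least $j\ge0$ with $|\delta(x)|\le\ell_j$. It is at most $L$. A vertex with $j(x)\ge1$ is *regular* if it is $j(x)$-safe and $|\delta(x)|\le T_{j(x)}$. Put $\delta'(x)=\delta(x)$ for regular vertices, and $\delta'(x)=\min\{\delta(x),0\}$ otherwise. Let $\nu=\lceil\mu+4\sqrt D+2\rceil$. For $1\le j\le L$, define

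$$b_j(x)=\begin{cases}-2T_j&\text{if }j<j(x),\\ \max\{-2T_j,\ \ell_{j-1}(\lfloor\delta'(x)/\ell_{j-1}\rfloor-\nu)\}&\text{if }j=j(x),\\ 0&\text{if }j>j(x).\end{cases}$$

These bonuses are admissible. The negative values below level $j(x)$ cost little, and they prevent an edge from being charged twice.

*The number of charges.* Suppose that $(u,v)$ is charged at level $j$. If one of its bonuses at that level were $-2T_j$, then by (5) the left side of (10) would be at most $d(u_{j-1},v_{j-1})+w_{j-1}-T_j$. This contradicts (10), because $T_j=\epsilon^2K\ell_{j-1}\ge(\mu+1)\ell_{j-1}$ for small $\epsilon$.

So neither bonus is $-2T_j$, and $j(u),j(v)\le j$. An end $x$ with positive bonus has $j(x)=j$. Hence $j=\max\{j(u),j(v)\}$, and the edge is charged at no other level.

This end satisfies $b_j(x)\le\delta(x)-\nu\ell_{j-1}$, and the other end $y$ satisfies $b_j(y)\le\delta(y)+\ell_{j-1}$. Moreover,

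$$\lambda(u_{j-1})-\lambda(v_{j-1})-d(u_{j-1},v_{j-1})\le\varphi(u)-\varphi(v)-d(u,v)+(4\sqrt D+1)\ell_{j-1}.$$

By the choice of $\nu$, (10) now implies $\varphi(u)-\varphi(v)+\delta(u)+\delta(v)>d(u,v)$. So every charged edge is violated by $\varphi+s\delta$, and there are at most $k$ charges.

*The score.* The first sum in $F$ is at least $val(\varphi)-\Delta-O(n\ell_0)$. If $j(x)=0$, then $b(x)=0\ge\delta(x)-\ell_0$. If $j(x)\ge1$, then (9) gives

$$b(x)\ge\delta(x)-(\nu+2)\ell_{j(x)-1}-|\delta(x)|\cdot\mathbf 1[x\text{ is not regular}].\tag{12}$$

Fix $x$ with $\delta(x)\ne0$. Let $q$ be the least number of the form $2^m$, $m\in\mathbb Z$, with $q\ge|\delta(x)|$. Let $i\in\{0,\dots,h-1\}$ be the residue of $\theta-\log_2q$ modulo $h$. Then $i$ is uniform, and $\ell_{j(x)}=2^iq$ whenever $j(x)\ge1$. Therefore

$$\mathbb E\big[\ell_{j(x)-1}\mathbf 1[j(x)\ge1]\big]\le\frac1h\sum_{i=0}^{h-1}\frac{2^iq}{K}\le2\epsilon^2|\delta(x)|.$$

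If $j(x)\ge1$ and $|\delta(x)|>T_{j(x)}$, then $2^i<\epsilon^{-2}$. This has probability at most $2\log_2(1/\epsilon)/h\le2\epsilon$. The level $j(x)$ does not depend on $\xi$, so (4) bounds the probability that $x$ fails to be $j(x)$-safe.

The expected loss in (12) is thus $O(\epsilon)|\delta(x)|$. Summing over $x$ and using Lemma 4 and (4), we get

$$\mathbb E[F]\ge val(\varphi)+\sum_x\delta(x)-O(\epsilon)\sum_x|\delta(x)|-O(\epsilon B)\ge opt-O(\epsilon B).\qquad\square$$

### 5.4 The dynamic program

**Lemma 9** *For given $(\theta,\xi)$, a certificate of maximum score can be found in time $2^{O((\log n)^{D-1})}$.*

**Proof:** A cell of level $j$ has $O((L/\epsilon^2)^{D-1})$ portals. Joining portals at distance $w_j$ gives a connected graph, since $D\ge2$. By (5), the labels of neighbours differ by at most $2w_j$. There are thus polynomially many choices for a first label, and at most five for each further label along a spanning tree. So the cell has $2^{O((\log n)^{D-1})}$ possible labelings.

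The score is a sum over vertices: $x$ contributes $b(x)$, plus $s(x)\lambda(x_0)$ if $a^\circ$ covers $x$. For each cell $C$ of level $j$, each labeling of its portals and each $t\le k$, we store the best total contribution of the vertices in $C$. Here we count only bonuses of levels at most $j$, allow at most $t$ charges at these levels, and require (5) among $C$ and its descendants. The entries of level 0 are immediate.

For $j\ge1$, the cell has at most $K^D$ children, which is a constant. Enumerate a labeling and a budget for each child, and check (5). It remains to choose the bonuses of level $j$, which have at most $3K+1$ possible values.

For each child, each side and each value, enumerate the number of vertices that receive this value. There are polynomially many such tables. A table is realizable exactly when, for each child and side, its total is the number of vertices and it uses no more positive bonuses than there are $j$-safe vertices. By (10), the table and the children's labels determine the number of charges of level $j$ in $C$. The table also determines the sum of the bonuses. Combining these with the stored entries of the children gives the entry for $C$.

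No condition links different cells of level $L$. A knapsack recursion distributes the budget $k$ among them. □

**Proof of Theorem 4:** For every $(\theta,\xi)$, compute a certificate of maximum score and its set $S$ of charged edges. Return the set with the largest $f(S)$. By Lemmas 7 and 8 and by (4),

$$(1+O(\epsilon))\,\mathbb E[f(S)]\ge opt-O(\epsilon B).$$

Since $B\le7\,opt$, the returned set has ratio $1+O(\epsilon)$. The running time follows from Lemma 9. □

The algorithms also apply to the blocker version, with the threshold relaxed. Put $f(S)=\infty$ if $G-S$ has no assignment.

**Corollary 1** *Given $U>0$, let $k^*$ be the least size of a set $S$ with $f(S)\ge U$. For fixed $\epsilon>0$, one can find in polynomial time a set $S$ with $|S|\le k^*$ and $f(S)\ge U/\rho$. Here $\rho=5+\epsilon$ for metric costs, and $\rho=1+\epsilon$ in the Euclidean plane.*

**Proof:** Test the empty set, then run the algorithm for $k=1,\dots,n-1$. Return the first set with $f(S)\ge U/\rho$. If $k^*<n$, this happens for some $k\le k^*$. If it never happens, then $k^*=n$, and we return all edges at one vertex. □

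## 6 Conclusions

With metric costs, the most vital edges of an assignment can be approximated within a constant, and in the plane within any fixed ratio above 1. The factor 2 lower bound of [4] persists for general metrics.

Counting all removed edges equally is essential. Place a bipartite graph with $n$ vertices per side at the point 0 of a line, and add $n+k+1$ rows and as many columns at the point 1. Let the non-edges of the graph be free to remove, and give all other edges removal price 1. With budget $k$, the optimum is positive exactly when $k$ edges can destroy all perfect matchings of the graph. By [9], removal prices in $\{0,1\}$ thus rule out every finite ratio, even on a line, unless P = NP.

Three questions remain open. The best ratio for general metrics lies between 2 and 5, and we have not determined it. We do not know whether a polynomial-time scheme exists in dimension three. Finally, the exponent of our planar scheme is exponential in $1/\epsilon^2$, and it would be interesting to make it independent of $\epsilon$.
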